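\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs,enumitem,natbib}
\usepackage{algorithm,algorithmic}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{assumption}[theorem]{Assumption}

\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Mh}{\widehat{M}}
\newcommand{\Ep}{\mathsf{Epoch}}
\newcommand{\Kc}{K_{\mathrm{complexity}}}
\newcommand{\Kt}{K_{\mathrm{thres}}}

\title{On Averaged Stochastic Extragradient for Bilinear Games:\\ A Short Proof using a Single Potential}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We revisit the theorem of Li, Yu, Loizou, Gidel, Ma, Le Roux and Jordan on the same-sample Stochastic ExtraGradient (SEG) method for stochastic bilinear games. It states that, with a constant step size, the average of $K$ iterates has mean squared error $O(1/K^2)$ from the initialization and $O(1/K)$ from the noise. We give a short, self-contained proof based on one quadratic potential, in which the noise of the coupling matrix is cancelled by the dissipation of the extragradient step. The proof uses no last-iterate convergence theorem and no contraction rate. It also gives a stronger statement: the noise condition number drops out of the bound, the numerical constants decrease, and larger step sizes are allowed. We further recover the accompanying results on scheduled restarting.
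\end{abstract}

\section{INTRODUCTION}\label{sec:intro}

Bilinear games are the basic test case for \emph{minimax optimization}. Their gradient field circles the equilibrium, so gradient descent-ascent spirals outward, whereas the \emph{extragradient method} of \citet{korpelevich} spirals inward. When the payoff is only observed through samples, the problem takes the form
\begin{equation}\label{eq:game}
\min_{x\in\R^n}\max_{y\in\R^m}\; x^\top \E[B_\xi]\,y+x^\top\E[g^x_\xi]+\E[g^y_\xi]^\top y .
\end{equation}
We take the intercepts $g_\xi^x,g_\xi^y$ to be centered, which places the Nash equilibrium at the origin. Given i.i.d.\ samples $\xi_1,\xi_2,\dots$ and a step size $\eta>0$, the same-sample Stochastic ExtraGradient (SEG) method iterates
\begin{equation}\label{eq:seg}
\begin{aligned}
x_{t-1/2}&=x_{t-1}-\eta\,[B_{\xi_t}y_{t-1}+g^x_{\xi_t}], &
x_{t}&=x_{t-1}-\eta\,[B_{\xi_t}y_{t-1/2}+g^x_{\xi_t}],\\
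y_{t-1/2}&=y_{t-1}+\eta\,[B_{\xi_t}^\top x_{t-1}+g^y_{\xi_t}], &
y_{t}&=y_{t-1}+\eta\,[B_{\xi_t}^\top x_{t-1/2}+g^y_{\xi_t}].
\end{aligned}
\end{equation}
The last iterate of \eqref{eq:seg} does not converge in general. The main theorem of \citet[Theorem 3.1]{li} shows that the averaged iterate does, at an explicit rate.

The difficulty is that the noise due to $B_\xi$ grows with the iterate, and the domain is unbounded. \citet{li} first prove that the last iterate contracts geometrically to a neighborhood of the origin, and then use that theorem to estimate the error terms of the average separately. We show that this can be avoided. The variance of an SEG step is bounded by the same quadratic form that measures its dissipation. The two therefore cancel in a suitable potential, and neither has to be estimated along the trajectory.

\smallskip\noindent\textbf{Main contributions.}
\begin{enumerate}[label=(\roman*),leftmargin=*]
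\item We prove the averaged-iterate theorem from one second-moment computation, one potential inequality and the triangle inequality [Theorem \ref{thm:avg}]. The whole proof is \S\ref{sec:proof-avg}, and it invokes no earlier result.
\item The proof replaces the factors $16+8\kappa_\zeta$ and $18+12\kappa_\zeta$ in the original bound by $16/3$ and $8$. Here $\kappa_\zeta$ is a noise condition number, which can be arbitrarily large. The noise-dependent cap on the step size is also relaxed, by a factor equal to the condition number of $\E[B_\xi]$.
\item The guarantee for scheduled restarting follows as a corollary, without its higher-order correction terms [Theorem \ref{thm:restart}]. For completeness we also cover the interpolation setting at the maximal step size [Theorem \ref{thm:interp}]. That last part condenses the argument of \citet{li}, and we claim no new idea for it.
\end{enumerate}

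\subsection{Related Work}

\noindent\textbf{Stochastic extragradient.}
\citet{juditsky} analyzed the method with independent samples on bounded domains. The same-sample version was studied by \citet{gidel} and \citet{mishchenko}. \citet{hsieh} exhibited the failure of last-iterate convergence and repaired it using two step sizes. For bilinear games, \citet{du} obtained rates of the same shape as ours for an independent-sample method under uniformly bounded variance. \citet{neu} and \citet{yoon} allow noise that grows with the iterate, and bound gap functions using step sizes that shrink with time or with the horizon. The closest work is \citet{li}, to whom the setting, the algorithm and the original forms of all three theorems are due. Theirs is the only earlier proof of these theorems that we know.

\smallskip\noindent\textbf{Averaging in linear stochastic approximation.}
Writing the averaged iterate as a martingale plus boundary terms is the classical approach of \citet{polyak}. It is used with constant step sizes by \citet{mou} and by \citet{li}, and we use it too. \citet{bach} proved bounds for least squares that do not depend on a contraction rate. \citet{laksh} treated general linear recursions, with constants that do depend on one. Our martingale is also a relative of the noise-driven auxiliary sequence of \citet{nemirovski} and \citet{juditsky}.

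\smallskip\noindent\textbf{Expected cocoercivity.}
Our second-moment bound is an inequality of the expected cocoercivity type introduced by \citet{loizou}. \citet{gorbunovA} base their analysis of SEG for quasi-strongly monotone problems on such an inequality, and \citet{gorbunovB} show that the deterministic extragradient operator of a monotone affine problem is cocoercive. Paying for the noise out of the decrease in squared distance is standard in this literature; see \citet{beznosikov} for gap bounds on averaged descent-ascent. Our contribution is to combine this device with the Polyak--Juditsky martingale in one potential for \eqref{eq:seg}.

\smallskip\noindent\textbf{Organization.}
The assumptions are in \S\ref{sec:setup}, the results in \S\ref{sec:results}, and closing remarks in \S\ref{sec:concl}. In the appendix, \S\ref{sec:compare} compares our proof with the original one and \S\ref{sec:proofs} contains all proofs.

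\smallskip\noindent\textbf{Notation.}
We write $\|\cdot\|$ for the Euclidean norm, $\|\cdot\|_{op}$ for the operator norm, and $\preceq$ for the semidefinite order. The symbols $\wedge$ and $\vee$ stand for minimum and maximum. The players are stacked as $z_t=[x_t;y_t]$, so that $\|z_t\|^2=\|x_t\|^2+\|y_t\|^2$, and $z_0$ is deterministic. Expectation conditional on $\xi_1,\dots,\xi_t$ is denoted by $\E_t$.

\section{SETUP FOR MAIN RESULTS}\label{sec:setup}

We keep the assumptions of \citet{li}. Let $n\ge m$, and put
\[
B=\E B_\xi,\qquad M_\xi=B_\xi B_\xi^\top,\qquad \Mh_\xi=B_\xi^\top B_\xi,\qquad M=\E M_\xi,\qquad \Mh=\E\Mh_\xi .
\]

\begin{assumption}[Coupling matrix]\label{as:B}
The matrix $B$ is nonzero, $M$ and $\Mh$ are positive definite, and for some finite $\sigma_B,\sigma_{B,2}\ge0$,
\begin{align*}
\|\E[(B_\xi-B)(B_\xi-B)^\top]\|_{op}\vee\|\E[(B_\xi-B)^\top(B_\xi-B)]\|_{op}&\le\sigma_B^2,\\
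\|\E[(M_\xi-M)^2]\|_{op}\vee\|\E[(\Mh_\xi-\Mh)^2]\|_{op}&\le\sigma_{B,2}^2 .
\end{align*}
\end{assumption}

\begin{assumption}[Intercepts]\label{as:g}
The vector $[g_\xi^x;g_\xi^y]$ has mean zero, is independent of $B_\xi$, and satisfies $\E[\|g^x_\xi\|^2+\|g^y_\xi\|^2]\le\sigma_g^2<\infty$.
\end{assumption}

Let $\mu=\sqrt{\lambda_{\min}(BB^\top)}$ and $L=\sqrt{\lambda_{\max}(B^\top B)}$. As in \citet{li}, the three theorems concern a square nonsingular $B$, that is, $n=m$ and $\mu>0$.

\section{SEG WITH AVERAGING AND RESTARTING}\label{sec:results}

The averaged iterate is $\bar z_K=\frac1{K+1}\sum_{t=0}^K z_t$. The maximal step size is
\begin{equation}\label{eq:etaM}
\eta_M=\Big(\lambda_{\max}\big(M^{-1/2}\E[M_\xi^2]M^{-1/2}\big)\vee\lambda_{\max}\big(\Mh^{-1/2}\E[\Mh_\xi^2]\Mh^{-1/2}\big)\Big)^{-1/2}.
\end{equation}
For $\alpha\in(0,1)$, \citet{li} work with the two step sizes
\[
\hat\eta_M(\alpha)=\frac{\eta_M}{\sqrt2}\wedge\frac{\alpha\mu^2}{2\sigma_B^2L},
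\qquad
\bar\eta_M(\alpha)=\eta_M\wedge\frac{\alpha\mu^2}{2\sigma_B^2L}.
\]
Here and below, a cap with $\sigma_B=0$ in its denominator is read as $+\infty$. Our main result is the following theorem, proved in \S\ref{sec:proof-avg}.

\begin{theorem}[Averaged Iterate]\label{thm:avg}
Suppose that Assumptions \ref{as:B} and \ref{as:g} hold and that $B$ is square and nonsingular. Let $\alpha\in(0,1)$ and
\begin{equation}\label{eq:step}
0<\eta\le\frac{\eta_M}{\sqrt2}\wedge\frac{\alpha\mu}{2\sigma_B^2}.
\end{equation}
Then for every $K\ge0$,
\begin{equation}\label{eq:main}
\E\|\bar z_K\|^2\le\frac{1}{(1-\alpha)\lambda_{\min}(BB^\top)}
\left[\frac{16}{3}\cdot\frac{\|z_0\|^2}{\eta^2(K+1)^2}+8\cdot\frac{\sigma_g^2}{K+1}\right].
\end{equation}
\end{theorem}

Since $\mu\le L$, the choice $\eta=\hat\eta_M(\alpha)$ satisfies \eqref{eq:step}. Theorem 3.1 of \citet{li} is inequality \eqref{eq:main} for this choice, with $16/3$ and $8$ replaced by the larger numbers
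\[
16+8\kappa_\zeta\quad\text{and}\quad18+12\kappa_\zeta,
\qquad\text{where}\quad
\kappa_\zeta=\frac{\zeta^2}{\lambda_{\min}(M)\wedge\lambda_{\min}(\Mh)},\quad
\zeta=\sqrt{\sigma_B^2+\eta^2\sigma_{B,2}^2}.
\]
It is therefore contained in Theorem \ref{thm:avg}.

The initial error in \eqref{eq:main} is reduced by a constant factor after $O(1/r)$ steps, where
\[
r=\eta\mu\sqrt{1-\alpha}.
\]
Restarting from the average at intervals of this order makes its decay exponential. Algorithm \ref{alg} is the restarting scheme of \citet{li}, written epoch by epoch.

\begin{algorithm}[ht]
\caption{Averaged SEG with scheduled restarts \citep{li}}\label{alg}
\begin{algorithmic}[1]
\REQUIRE initial point $z_0$, step size $\eta$, epoch lengths $N_1,\dots,N_{\Ep}$ with sum $K$
\STATE $z\leftarrow z_0$
\FOR{$i=1,\dots,\Ep$}
\STATE Take $N_i$ steps of \eqref{eq:seg} from $z$, using fresh samples
\STATE $z\leftarrow$ the mean of the $N_i$ iterates just produced
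\ENDFOR
\STATE \textbf{Output:} $\hat z_K=z$
\end{algorithmic}
\end{algorithm}

\begin{theorem}[Averaging with Restarts]\label{thm:restart}
Under the hypotheses of Theorem \ref{thm:avg}, let $T=\lceil8/r\rceil$. Run Algorithm \ref{alg} with $\Ep-1$ epochs of length $T$, followed by one epoch of length $N\ge T$. Then
\begin{equation}\label{eq:restart}
\E\|\hat z_K\|^2\le 12^{-\Ep}\,\frac{T^2}{N^2}\,\|z_0\|^2+\frac{10\,\sigma_g^2}{(1-\alpha)\mu^2N}.
\end{equation}
In particular, suppose $\sigma_g>0$ and let $\Ep$ be the least positive integer such that $12^{\Ep}\ge(1-\alpha)\mu^2T\|z_0\|^2/\sigma_g^2$. Then $\Kc:=T\cdot\Ep$ is at most $9\,\Ep/r$, and for all $K\ge\Kc$,
\begin{equation}\label{eq:restart2}
\E\|\hat z_K\|^2\le\frac{11}{(1-\alpha)\lambda_{\min}(BB^\top)}\cdot\frac{\sigma_g^2}{K-\Kc+1}.
\end{equation}
\end{theorem}

The proof is in \S\ref{sec:proof-restart}. Taking $\eta=\hat\eta_M(\alpha)$, which is at least $\bar\eta_M(\alpha)/\sqrt2$, gives Theorem 3.2 of \citet{li}. Their constant $18[1+O(\kappa_\zeta)]$ becomes $11$, and the burn-in is a logarithmic factor divided by $r$, with no correction term.

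In the interpolation setting $\sigma_g=0$, inequality \eqref{eq:restart} with $N=T$ already gives the accelerated rate $12^{-K/T}$. The leading constant $1/e$ obtained by \citet{li} in the exponent, for step sizes up to $\eta_M$, is recovered by the next result.

\begin{theorem}[Interpolation]\label{thm:interp}
Suppose that Assumptions \ref{as:B} and \ref{as:g} hold with $\sigma_g=0$ and that $B$ is square and nonsingular. Let $\alpha\in(0,1)$ and $0<\eta\le\eta_M\wedge\alpha\mu/(2\sigma_B^2)$. Let $\Kt$ be the positive solution $N$ of $2/N+\eta\zeta\sqrt{2/N}=r/e$. If all epochs of Algorithm \ref{alg} have the same length $T\ge\Kt$, then
\[
\E\|\hat z_K\|^2\le e^{-2K/T}\|z_0\|^2 .
\]
Moreover, $2/\Kt\ge r/e-\eta^{3/2}\mu^{1/2}\zeta$.
\end{theorem}

The proof is in \S\ref{sec:proof-interp}. Theorem 3.3 of \citet{li}, which treats $\Kt$ as an integer, is the case $\eta=\bar\eta_M(\alpha)$ and $T=\Kt$.

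\section{CONCLUSIONS}\label{sec:concl}

The convergence of averaged SEG on bilinear games does not depend on how fast the last iterate contracts. It is enough that the dissipation of each step covers a fixed fraction of the variance caused by the coupling matrix. This gives a short proof, and shows that the matrix noise need enter the bound only through the admissible step size. Linearity is used to pass from the average of the drifts to the drift at the average. It would be interesting to find a substitute for this step in nonlinear convex-concave games.

\appendix

\section{COMPARISON OF THEOREM \ref{thm:avg} WITH EXISTING WORK}\label{sec:compare}

\begin{table}[ht]
\centering
\begin{tabular}{lccc}
\toprule
 & Initialization factor & Noise factor & Cap on $\eta$ besides $\eta_M/\sqrt2$\\
\midrule
\citet{li} & $16+8\kappa_\zeta$ & $18+12\kappa_\zeta$ & $\alpha\mu^2/(2\sigma_B^2L)$\\
Theorem \ref{thm:avg} & $16/3$ & $8$ & $\alpha\mu/(2\sigma_B^2)$\\
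\bottomrule
\end{tabular}
\caption{The two factors inside the bracket of \eqref{eq:main}, and the step-size cap.}\label{tab}
\end{table}

\paragraph{Comparison of the bounds.}
The gap between the rows of Table \ref{tab} is unbounded. Take $B_\xi=\operatorname{diag}(1+a\epsilon,1)$, where $\epsilon$ is a uniform random sign. Then $B=I$, $\sigma_B^2=a^2$ and $M=\Mh=\operatorname{diag}(1+a^2,1)$, so $\kappa_\zeta\ge a^2$. The earlier noise factor is at least $18+12a^2$, while ours is $8$ for every $a$.

\paragraph{Comparison of the proofs.}
The proof of \citet{li} has three parts, which we cite by their numbering.
\begin{enumerate}[label=(\roman*),leftmargin=*]
\item It bounds a contraction parameter $\lambda^*(\eta)$ (Lemma C.2) and proves a last-iterate theorem by unrolling a geometric recursion (Theorem A.1). From this part we need only the one-step expansion of $\|z_{t+1}\|^2$.
\item It splits the telescoped recursion into a boundary term, intercept noise and matrix noise, and estimates them separately, applying Theorem A.1 to the first and the third (\S D.1). We replace the three estimates by the one-step inequality \eqref{eq:potential}. Neither $\lambda^*(\eta)$ nor $\sigma_{B,2}$ appears in our proof, which is why $\kappa_\zeta$ disappears from the result.
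\item It converts a residual into a distance by expanding a block quadratic form into three terms (Lemma D.2).\footnote{That expansion passes from $M\succeq BB^\top$ to $M^2\succeq(BB^\top)^2$, which is not valid in general. The inequality it is used to prove is nevertheless correct for all step sizes in question; see \eqref{eq:convert2}.} We use the triangle inequality \eqref{eq:convert}, which also gives the larger cap on $\eta$.
\end{enumerate}

\section{TECHNICAL ANALYSIS IN \S\ref{sec:results}}\label{sec:proofs}

\subsection{Analysis of Theorem \ref{thm:avg}}\label{sec:proof-avg}

\begin{proof}[Proof of Theorem \ref{thm:avg}]
Define
\[
J_\xi=\begin{bmatrix}0&B_\xi\\-B_\xi^\top&0\end{bmatrix},\qquad
g_\xi=\begin{bmatrix}g^x_\xi\\-g^y_\xi\end{bmatrix},\qquad
S_\xi=J_\xi^\top J_\xi=-J_\xi^2=\begin{bmatrix}M_\xi&0\\0&\Mh_\xi\end{bmatrix},
\]
and let $J=\E J_\xi$, $S=\E S_\xi$ and $A=J+\eta S$. The matrices $J_\xi$ and $J$ are skew-symmetric. With $\xi=\xi_{t+1}$, the update \eqref{eq:seg} reads
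\[
z_{t+1}=z_t-\eta G_t,\qquad G_t=(I-\eta J_\xi)(J_\xi z_t+g_\xi).
\]
Since $g_\xi$ is centered and independent of $J_\xi$, we have $\E_tG_t=Az_t$.

\medskip\noindent\emph{(i) Second moment of a step.}
Definition \eqref{eq:etaM} gives $\eta_M^2\E[S_\xi^2]\preceq S$. As $S^2\preceq\E[S_\xi^2]$, it also gives $\eta_M^2S\preceq I$. Now $(I-\eta J_\xi)^\top(I-\eta J_\xi)=I+\eta^2S_\xi$, and the terms of $\|G_t\|^2$ that are linear in $g_\xi$ have mean zero. Hence
\begin{equation}\label{eq:moment}
\E_t\|G_t\|^2
=z_t^\top\big(S+\eta^2\E[S_\xi^2]\big)z_t+\E\big[g_\xi^\top(I+\eta^2S)g_\xi\big]
\le\tfrac32\big(z_t^\top Sz_t+\sigma_g^2\big),
\end{equation}
where the inequality uses $\eta^2\le\eta_M^2/2$.

\medskip\noindent\emph{(ii) The potential.}
Let
\[
w_t=z_t+\eta A\sum_{s=0}^{t-1}z_s,\qquad V_t=\|w_t\|^2+3\|z_t\|^2 .
\]
The increment $w_{t+1}-w_t=-\eta(G_t-\E_tG_t)$ has conditional mean zero, and $z_t^\top Az_t=\eta\,z_t^\top Sz_t$. Therefore
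\begin{align}
\E_t\|w_{t+1}\|^2&\le\|w_t\|^2+\eta^2\E_t\|G_t\|^2,\notag\\
\E_t\|z_{t+1}\|^2&=\|z_t\|^2+\eta^2\E_t\|G_t\|^2-2\eta^2z_t^\top Sz_t.\label{eq:z}
\end{align}
Add the first line to three times the second and apply \eqref{eq:moment}. The terms $z_t^\top Sz_t$ cancel:
\begin{equation}\label{eq:potential}
\E_tV_{t+1}\le V_t+4\eta^2\E_t\|G_t\|^2-6\eta^2z_t^\top Sz_t\le V_t+6\eta^2\sigma_g^2 .
\end{equation}
Put $N=K+1$. Then $\eta NA\bar z_K=w_N-z_N$, and $\|w_N-z_N\|^2\le(1+\frac13)V_N$ by Cauchy--Schwarz. Since $V_0=4\|z_0\|^2$, summing \eqref{eq:potential} gives
\begin{equation}\label{eq:residual}
\eta^2N^2\,\E\|A\bar z_K\|^2\le\tfrac43\,\E V_N\le\tfrac{16}3\|z_0\|^2+8N\eta^2\sigma_g^2 .
\end{equation}

\medskip\noindent\emph{(iii) From residual to distance.}
Write $A=(I-\eta J)J+\eta\Sigma$, where $\Sigma=S-J^\top J=\E[(J_\xi-J)^\top(J_\xi-J)]$. Assumption \ref{as:B} gives $\|\Sigma\|_{op}\le\sigma_B^2$. Skew-symmetry gives $\|(I-\eta J)Jz\|\ge\|Jz\|\ge\mu\|z\|$ for every $z$. Since $\eta\sigma_B^2\le\alpha\mu/2$,
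\begin{equation}\label{eq:convert}
\|Az\|\ge(\mu-\eta\sigma_B^2)\|z\|\ge(1-\alpha/2)\,\mu\|z\|\ge\sqrt{1-\alpha}\,\mu\|z\| .
\end{equation}
Inequalities \eqref{eq:residual} and \eqref{eq:convert} together give \eqref{eq:main}.
\end{proof}

\subsection{Analysis of Theorem \ref{thm:restart}}\label{sec:proof-restart}

\begin{proof}[Proof of Theorem \ref{thm:restart}]
Let $v=\sigma_g^2/((1-\alpha)\mu^2)$. From $\mu^2I\preceq J^\top J\preceq S\preceq\eta_M^{-2}I$ we get $r\le1$, and so $8\le T\le9/r$.

An epoch of length $N\ge T$ started at $z_0$ returns the mean of $z_1,\dots,z_N$. By \eqref{eq:moment} and \eqref{eq:z}, $\E\|z_1\|^2\le\|z_0\|^2+\frac32\eta^2\sigma_g^2$. Applying Theorem \ref{thm:avg} conditionally on $z_1$, we obtain
\begin{equation}\label{eq:epoch}
\E\Big\|\frac1N\sum_{t=1}^Nz_t\Big\|^2
\le\frac{16\|z_0\|^2}{3r^2N^2}+\frac{8(N+1)v}{N^2}
\le\frac{T^2}{12N^2}\|z_0\|^2+\frac{9v}{N}.
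\end{equation}
Each epoch uses fresh samples, so \eqref{eq:epoch} holds for every epoch conditionally on its starting point.

Let $D_j$ be the mean squared norm of the point reached after $j$ epochs of length $T$. Then $D_{j+1}\le D_j/12+9v/T$, whence $D_j\le12^{-j}\|z_0\|^2+\frac{12}{11}\cdot\frac{9v}T$. Applying \eqref{eq:epoch} to the last epoch gives
\[
\E\|\hat z_K\|^2\le12^{-\Ep}\frac{T^2}{N^2}\|z_0\|^2+\Big(\frac{9T}{11N}+9\Big)\frac vN ,
\]
which implies \eqref{eq:restart}. For the stated choice of $\Ep$, the first term of \eqref{eq:restart} is at most $Tv/N^2\le v/N$. Since $N=K-\Kc+T$, inequality \eqref{eq:restart2} follows.
\end{proof}

\subsection{Analysis of Theorem \ref{thm:interp}}\label{sec:proof-interp}

At $\eta=\eta_M$ an SEG step need not decrease the mean squared distance at all, so there may be no dissipation to offset the variance. For this range we follow \citet{li} and bound the variance directly. The next lemma is not used for Theorems \ref{thm:avg} and \ref{thm:restart}. We keep the notation of \S\ref{sec:proof-avg} and set
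\[
\lambda^*=\lambda_{\min}\big(S-\eta^2\E[S_\xi^2]\big),\qquad
\nu^2=\big(1+\eta^2\lambda_{\max}(S)\big)\sigma_g^2 .
\]

\begin{lemma}[All step sizes up to $\eta_M$]\label{lem:full}
Let Assumptions \ref{as:B} and \ref{as:g} hold with $n\ge m$, and let $0<\eta\le\eta_M$. Suppose that $\lambda^*>0$ or $\sigma_g=0$, and in the latter case read $\nu^2/\lambda^*$ as $0$. Then for $N=K+1\ge1$,
\begin{equation}\label{eq:full}
\sqrt{\E\|A\bar z_K\|^2}\le
2\sqrt{\frac{\|z_0\|^2}{\eta^2N^2}+\frac{\nu^2}N}
+\sqrt{\frac{2\zeta^2}{N}\Big(\|z_0\|^2+\frac{\nu^2}{\lambda^*}\Big)} .
\end{equation}
In addition, for every $z$,
\begin{equation}\label{eq:convert2}
\|Az\|^2\ge\big(\mu^2(1+\eta^2\mu^2)-\sqrt2\,\eta\sigma_B^2\mu\big)\|z\|^2 .
\end{equation}
\end{lemma}

The proof is in \S\ref{sec:aux}. The lemma also contains the extended version of the averaged-iterate theorem stated in \citet[\S D.1]{li}. Indeed, squaring \eqref{eq:full} and using $(p+q)^2\le(1+\gamma)p^2+(1+1/\gamma)q^2$ gives their upper bound, with $4(1+\gamma)$ in place of both $8(1+\gamma)$ and $6(1+\gamma)$. Inequality \eqref{eq:convert2} is their lower bound, with $\sqrt2\mu$ in place of $2L$.

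\begin{proof}[Proof of Theorem \ref{thm:interp}]
Since $\sigma_g=0$ and $\eta\le\eta_M$, the equality in \eqref{eq:moment} together with \eqref{eq:z} gives $\E\|z_1\|^2\le\|z_0\|^2$. Apply \eqref{eq:full} conditionally on $z_1$, and then \eqref{eq:convert}, which requires only $\eta\sigma_B^2\le\alpha\mu/2$. For $T\ge\Kt$ this yields
\[
\E\Big\|\frac1T\sum_{t=1}^Tz_t\Big\|^2
\le\frac1{r^2}\Big(\frac2T+\eta\zeta\sqrt{\frac2T}\Big)^2\|z_0\|^2\le e^{-2}\|z_0\|^2 .
\]
Iterating over the $K/T$ epochs proves the first claim. The equation defining $\Kt$ gives $2/\Kt\le r/e\le\eta\mu$. Hence $2/\Kt=r/e-\eta\zeta\sqrt{2/\Kt}\ge r/e-\eta^{3/2}\mu^{1/2}\zeta$.
\end{proof}

\subsection{Auxiliary Proofs}\label{sec:aux}

\begin{proof}[Proof of Lemma \ref{lem:full}]
We have $0\le\eta^2\lambda^*\le1$, because $\eta^2\E[S_\xi^2]\preceq S$ and $\eta^2S\preceq I$. The equality in \eqref{eq:moment} together with \eqref{eq:z} gives $\E\|z_{t+1}\|^2\le(1-\eta^2\lambda^*)\E\|z_t\|^2+\eta^2\nu^2$. By induction,
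\[
\E\|z_t\|^2\le\|z_0\|^2+\big(t\eta^2\nu^2\wedge\nu^2/\lambda^*\big).
\]
Next,
\[
G_t-Az_t=(J_\xi-J)z_t+\eta(S_\xi-S)z_t+(I-\eta J_\xi)g_\xi ,
\]
and the last summand is conditionally uncorrelated with the first two. Thus $\E_t\|G_t-Az_t\|^2\le2\zeta^2\|z_t\|^2+\nu^2$. Set
\[
P=\|z_0\|^2+N\eta^2\nu^2,\qquad Q=2N\eta^2\zeta^2\big(\|z_0\|^2+\nu^2/\lambda^*\big).
\]
Then $\E\|z_N\|^2\le P$, and the orthogonality of martingale increments gives $\E\|w_N\|^2\le P+Q$. By Minkowski's inequality, $(\E\|w_N-z_N\|^2)^{1/2}\le2\sqrt P+\sqrt Q$. Dividing by $\eta N$ proves \eqref{eq:full}.

For \eqref{eq:convert2}, let $h=\eta\sigma_B^2/2$ and $H=\eta J^\top J+hI$, so that $A=(J+H)+(\eta\Sigma-hI)$. Since $0\preceq\eta\Sigma\preceq2hI$, the second summand has norm at most $h$. The symmetric matrix $H$ commutes with the skew-symmetric matrix $J$, so
\[
\|(J+H)z\|^2=\|Jz\|^2+\|Hz\|^2\ge b^2\|z\|^2,\qquad b:=\mu\sqrt{1+\eta^2\mu^2}\le\sqrt2\,\mu .
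\]
Therefore $\|Az\|^2\ge((b-h)\vee0)^2\|z\|^2\ge(b^2-2bh)\|z\|^2$, which implies \eqref{eq:convert2}.
\end{proof}

\end{document}
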